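# Second-order interpolation on the group of diffeomorphisms: how strong must the norm on the acceleration be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the acceleration of a path of diffeomorphisms of the flat torus $\mathbb T^d$, with prescribed end positions and velocities, in a norm at least as strong as the right-invariant metric. For Sobolev metrics, Vialard showed that one additional derivative gives existence of minimizers. We prove that for the metric of a Gaussian kernel and $d\ge3$, no number of derivatives does. If the acceleration is measured with a second Gaussian kernel, at least as wide as the first, then minimizers exist for all feasible data (among paths whose momentum is a distribution) if and only if the variance is at least doubled. Below this threshold we give explicit, arbitrarily small data for which the infimum is computed and is not attained. For scalar translation-invariant inner products on $H^s$, $s>d/2+1$, any gain of more than half a derivative is sufficient. For $d\ge2$, the exponent $1/2$ cannot be lowered in this class.

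## 1. Introduction

Paths of least acceleration on a Riemannian manifold go back to [NHP], and their existence theory in finite dimensions can be found in [GGP]. They were brought to shape analysis in [TrV], formulated on groups with an invariant metric in [GB], and computed for images in [SVN]. In infinite dimensions, the direct method meets an obstacle that is absent for geodesics [BV]: the acceleration is quadratic in the velocity and does not pass to weak limits. Tahraoui and Vialard [TaV] computed the resulting relaxation for an $H^2$ metric on the interval, and showed that its minimizers are classical when the minimal value is small. Heeren, Rumpf and Wirth [HRW] obtained regularized splines for metrics whose nonconstant part is compact. They also gave a finite dimensional example of non-existence with free end velocities.

Vialard [V] proposed to keep the metric and to measure the acceleration in a stronger norm. For the $H^s$ metric he proved existence when the acceleration is measured in $H^{s'}$ with $s'\ge s+1$, and he asked whether $s'>s$ is enough. As recalled in [V], the group and its metric are defined for every admissible kernel, and in applications the kernel is often Gaussian [BV, Section 8]. In this note we show that the required gain depends on the kernel, and that a compact embedding between the two spaces is not sufficient.

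For an even weight $w:\mathbb Z^d\to(0,\infty)$, write $\|u\|_w^2=\sum_k w(k)|\hat u(k)|^2$, and let $\langle k\rangle=(1+|k|^2)^{1/2}$. The metric is given by a weight $a$, so that its kernel has Fourier coefficients $1/a(k)$. We minimize
$$
\mathcal J_w(\varphi)=\int_0^1\Big\|\frac{D}{Dt}\dot\varphi\circ\varphi^{-1}\Big\|_w^2\,dt ,
$$
where $\frac D{Dt}$ is the covariant derivative of that metric. The position $\varphi$ and the Eulerian velocity $u=\dot\varphi\circ\varphi^{-1}$ take prescribed values $(\varphi_0,u_0)$ and $(\varphi_1,u_1)$ at times $0$ and $1$. Admissible paths are defined in Section 2. The data are *feasible* if some admissible path satisfies them. Our examples use the shear
$$
c=\lambda\cos(x_1)\,e_2,\qquad\lambda>0 .
$$

**Theorem 1 (Main result).** *Let $a(k)=e^{\sigma|k|^2}$ with $\sigma>0$.*

1. *If $w(k)\ge C^{-1}\langle k\rangle^{-2n}a(k)^2$ for some $C,n>0$, then $\mathcal J_w$ has a minimizer for all feasible data.*
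2. *Let $d\ge3$. Assume that $w/a$ is a strictly increasing function of $|k|$, and that $w(k)\le Ce^{-|k|^p}a(k)^2$ for some $p>1$. For every $\lambda>0$ and the data*
$$
\varphi_0=\varphi_1=\mathrm{Id},\qquad u_0=c,\qquad u_1=2c,
$$
*the infimum of $\mathcal J_w$ equals $\|c\|_w^2$ and is not attained. The same holds for $w=a$ if $\lambda$ is small enough.*

*In particular, for $d\ge3$ and $w(k)=e^{\sigma'|k|^2}$ with $\sigma'\ge\sigma$, minimizers exist for all feasible data if and only if $\sigma'\ge2\sigma$.*

Part 2 applies to $w=\langle k\rangle^{2r}a$ for every $r>0$, so no finite gain of derivatives gives existence. For kernels of finite order, the threshold is half a derivative.

**Theorem 2.** *Let $s>d/2+1$, let $a$ be an even weight comparable to $\langle k\rangle^{2s}$, and let $w=\langle k\rangle^{2r}a$.*

1. *If $r>1/2$, then $\mathcal J_w$ has a minimizer for all feasible data.*
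2. *Let $d\ge2$ and $0<r<1/2$. Assume that $a((N+2)e_1)/a(Ne_1)$ does not tend to $1$ as $N\to\infty$. For every $\lambda>0$ and the data*
$$
\varphi_0=\mathrm{Id},\qquad\varphi_1=\mathrm{Id}+\tfrac32c,\qquad u_0=c,\qquad u_1=2c,
$$
*the infimum of $\mathcal J_w$ equals $\|c\|_w^2$ and is not attained.*

Part 1 lowers the exponent of [V] from $s+1$ to any $s'>s+1/2$, with no regularity assumption on the symbol. Part 2 applies to $a=\langle k\rangle^{2s}(2+\cos|k|)$ and to the $C^2$ Wendland kernel in dimension three. These symbols oscillate, and they lie outside the classes for which the metric is known to be smooth [BEK]. Part 2 says nothing about $(1-\Delta)^s$.

The idea of Theorem 1 is the following. Below the threshold, momentum of very high frequency can be created at almost no cost. We use it to build a wave concentrated on two planes that a shear flow moves at the same velocity. The wave transfers momentum from one plane to the other without doing work. Such transfers are enough to turn the velocity, so that only changes of speed have to be paid for.

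Several tools are borrowed. The wave is computed by a recursion from a Gevrey cutoff, as in Tychonoff's solutions of the heat equation [Ty] and their use in control [LMR]. Acting on low modes through the quadratic interaction of high modes is familiar from [AS] and [DS], and is the source of the defect measures in [TaV]. Fast switching between forces is a standard device of control theory. Part 1 of Theorem 1 follows the Eulerian compactness argument of [V].

## 2. Background on right-invariant metrics and acceleration

**Force and acceleration.** We take $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ with its normalized measure. Let $V$ be the space of real vector fields with $\|u\|_a<\infty$, and let $A$ be the Fourier multiplier of symbol $a$. We write $a_j=a(je_1)$. In both theorems $V$ embeds in $C^1$ and $w/a$ is bounded from below.

For a momentum $m$, define $\operatorname{ad}_u^*m$ by
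$$
\langle\operatorname{ad}_u^*m,\psi\rangle=\langle m,Du\,\psi-D\psi\,u\rangle,
\quad\text{that is,}\quad
(\operatorname{ad}^*_um)_i=\sum_j\partial_j(u_jm_i)+m_j\partial_iu_j. \tag{2.1}
$$
The force and the Eulerian acceleration of a path with velocity $u$ are (see [GB], [V])
$$
F(u)=\partial_tAu+\operatorname{ad}_u^*Au,\qquad
\alpha=\frac D{Dt}\dot\varphi\circ\varphi^{-1}=A^{-1}F(u). \tag{2.2}
$$
These identities are read coefficient by coefficient in Fourier series. Thus $\mathcal J_w=\int_0^1\|F(u)\|^2_{w/a^2}\,dt$.

**Admissible paths.** A solution of $\dot\varphi=u\circ\varphi$ is *admissible* if $\mathcal J_w<\infty$ and

- in Theorem 1, $Au\in L^\infty([0,1],H^{-n})$ for some $n$, which may depend on the path;
- in Theorem 2, $u\in L^\infty([0,1],H^{s+\max(r,1/2)})$.

These conditions give a meaning to (2.2). In the first case $u(t)$ is smooth. In the second case $H^{s-1/2}$ is an algebra, so (2.1) gives
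$$
\|\operatorname{ad}_u^*Av\|_{H^{-s-1/2}}\le C\|u\|_{H^{s+1/2}}\|v\|_{H^{s+1/2}}. \tag{2.3}
$$
The counterexamples depend very little on the choice of this class; see Remark 1.

**Lemma 3.** *Along an admissible path, $u\in C([0,1],V)$ and*
$$
\frac d{dt}\hat u(0)=\hat\alpha(0),\qquad \frac d{dt}\|u\|_a^2=2\langle u,\alpha\rangle_a .
$$
*In particular, $\sup_t\|u\|_a\le\|u_0\|_a+C\mathcal J_w^{1/2}$.*

*Proof.* In the Gaussian case, (2.2) shows that $u\in H^1([0,1],V)$. In the Sobolev case, $u\in L^2H^{s+1/2}$, and $\dot u\in L^2H^{s-1/2}$ by (2.3). In both cases $u$ is continuous in $V$ and $\frac d{dt}\|u\|_a^2=2\langle A\dot u,u\rangle$. It remains to note that $\langle\operatorname{ad}_u^*Au,\psi\rangle$ vanishes for $\psi=u$ by (2.1), and for constant $\psi$ because $\langle Au,\partial_iu\rangle=0$. ∎

**Transport of momentum.** In the Gaussian case, $V$ embeds in every $C^k$. Let $u\in C([0,1],V)$, and let $m$ be a solution of $\partial_tm+\operatorname{ad}_u^*m=f$ that is bounded in some Sobolev space. A smooth vector field transported by the flow satisfies $\dot\psi=Du\,\psi-D\psi\,u$, so that $\frac d{dt}\langle m,\psi\rangle=\langle f,\psi\rangle$. By duality, for every $n\in\mathbb Z$,
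$$
\sup_t\|m(t)\|_{H^n}\le C\Big(\|m(0)\|_{H^n}+\int_0^1\|f\|_{H^n}\,dt\Big), \tag{2.4}
$$
where $C$ depends only on $n$, $\sigma$, $d$ and an upper bound for $\|u\|_a$.

## 3. The main result

We establish three lemmas before proving Theorem 1. The first is the lower bound, and it applies in the setting of either theorem.

**Lemma 4.** *Let $d\ge2$, and consider an admissible path with $u_0=c$ and $u_1=2c$. If $w/a$ is a strictly increasing function of $|k|$, then $\mathcal J_w>\|c\|_w^2$. If $w=a$, then $\mathcal J_w\ge\|c\|_w^2$, and equality implies $\alpha=u/(1+t)$ and $\|u\|_a=(1+t)\|c\|_a$.*

*Proof.* Let $u^\circ$ and $\alpha^\circ$ be the parts of zero mean, and set $\rho=\|u^\circ\|_a$. Lemma 3 gives $(\rho^2)'=2\langle u^\circ,\alpha^\circ\rangle_a$. Hence $\rho(t)-\rho(t')\le\int_{t'}^t\|\alpha^\circ\|_a$ for $t'<t$. If $\mu_1$ denotes the value of $w/a$ at $|k|=1$, then
$$
\mathcal J_w\ge\mu_1\int_0^1\|\alpha^\circ\|_a^2\,dt\ge\mu_1\big(\rho(1)-\rho(0)\big)^2=\|c\|_w^2 .
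$$

Suppose that equality holds. Then $\hat\alpha(0)=0$, so $u$ has zero mean. Moreover $\|\alpha\|_a=\|c\|_a$ almost everywhere, which forces $\rho=(1+t)\|c\|_a$. The Cauchy–Schwarz inequality for $\langle u,\alpha\rangle_a$ is then an equality, so $\alpha=u/(1+t)$.

If $w/a$ is strictly increasing, equality also forces $\alpha(t)$, and hence $u(t)$, to lie in the space $E$ of fields whose frequencies satisfy $|k|=1$. For $u\in E$, the frequencies of $\operatorname{ad}_u^*Au$ have $k_1+\dots+k_d$ even. On the other hand, $\operatorname{ad}_u^*Au=A(\alpha-\dot u)$ belongs to $E$. Therefore $\operatorname{ad}_u^*Au=0$ for almost every $t$, and by continuity at $t=0$. This is a contradiction, since
$$
\operatorname{ad}_c^*Ac=-\tfrac12\lambda^2a_1\sin(2x_1)\,e_1\neq0 .
$$
∎

For the next two lemmas, $a=e^{\sigma|k|^2}$ and $d\ge3$. We write $(x,y,z)$ for the first three coordinates and consider fields
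$$
u=\big(b(t,x),\ v(t,x),\ g(t,x,y)\big),
$$
whose other components vanish. By (2.1), the nonzero components of the force are
$$
\begin{aligned}
F_1&=A\dot b+\partial_x(b\,Ab)+b_x\,Ab+v_x\,Av+g_x\,Ag,\\
F_2&=A\dot v+\partial_x(b\,Av)+g_y\,Ag,\\
F_3&=A\dot g+\partial_x(b\,Ag)+v\,\partial_yAg .
\end{aligned}\tag{3.1}
$$
Fix $p>1$ and set
$$
\|f\|_*^2=\sum_ke^{-|k|^p}|\hat f(k)|^2,\qquad \|f\|_{*,I}^2=\int_I\|f\|_*^2\,dt .
$$
Let $\delta_q=\sum_je^{ij(x-q)}$ be the Dirac mass on the plane $x=q$. The map $q\mapsto\delta_q$ is bounded and uniformly continuous for $\|\cdot\|_*$. We denote by $P_L$ the projection onto the $x$-frequencies $|j|\le L$.

The following lemma says that momentum can be exchanged for free between two planes with the same velocity $v$.

**Lemma 5.** *Let $I$ be a bounded open interval. Let $b$ and $v$ be real trigonometric polynomials in $x$ whose coefficients are analytic on $I$. Assume that $\deg b<D=\deg v$ and that the leading coefficient of $v$ does not vanish on $I$. Let $q_+,q_-,\gamma$ be real analytic functions on $I$, with $\gamma$ bounded and*
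$$
v(t,q_+(t))=v(t,q_-(t)).
$$
*For every $\varepsilon>0$ there is a real trigonometric polynomial $g(t,x,y)$, with coefficients in $C_c^\infty(I)$, such that*
$$
\big\|F(b,v,g)-F(b,v,0)-\gamma\,(\delta_{q_+}-\delta_{q_-})\,e_2\big\|_{*,I}<\varepsilon .
$$

*Proof.* Let $v_*(t)=v(t,q_\pm(t))$. Let $K(x)=\sum_je^{-\sigma j^2}e^{ijx}$ be the periodic heat kernel, which is even and positive. Choose a real cutoff $\chi\in C_c^\infty(I)$ of Gevrey class $2$ such that
$$
\|(1-\chi^2)\gamma(\delta_{q_+}-\delta_{q_-})\|_{*,I}<\varepsilon/2 .
$$
Set
$$
M^\infty=\chi\,(\delta_{q_+}+i\eta\,\delta_{q_-}),\qquad \eta=-\gamma/K(q_+-q_-).
$$
Then $(v-v_*)M^\infty=0$. Expanding the product gives
$$
\operatorname{Re}\big(i\,(K*M^\infty)\,\overline{M^\infty}\big)
=-\chi^2\eta\,K(q_+-q_-)(\delta_{q_+}-\delta_{q_-})
=\chi^2\gamma\,(\delta_{q_+}-\delta_{q_-}). \tag{3.2}
$$

*Step 1: a formal solution of the transport equation.* For an integer $N\ge1$, we look for a formal series $M^N=\sum_jM^N_j(t)e^{ijx}$ satisfying
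$$
\partial_tM^N+\partial_x(bM^N)+iN(v-v_*)M^N=0,\qquad M_j^N=M_j^\infty\quad(-D\le j<D). \tag{3.3}
$$
With subscripts denoting Fourier coefficients, the $j$-th equation reads
$$
\sum_{|l|\le D}(v-v_*)_l\,M^N_{j-l}=\frac iN\Big(\dot M^N_j+ij\sum_{|l|<D}b_l\,M^N_{j-l}\Big). \tag{3.4}
$$
Since $v_{\pm D}\neq0$, the equations $j=0,1,\dots$ determine $M^N_D,M^N_{D+1},\dots$ in turn. The equations $j=-1,-2,\dots$ determine $M^N_{-D-1},M^N_{-D-2},\dots$.

Each $M_j^N$ is a polynomial in $1/N$ whose coefficients are smooth functions supported in $\operatorname{supp}\chi$. Its constant term is $M_j^\infty$, because $M^\infty$ solves (3.4) with $1/N$ replaced by $0$. Thus $M_j^N\to M_j^\infty$ uniformly in $t$, for each $j$.

*Step 2: growth of the coefficients.* Fix $p'$ with $1<p'<\min(p,2)$. We claim that
$$
\sup_t|M_j^N|\le Ce^{|j|^{p'}}\qquad\text{uniformly in }j\text{ and }N. \tag{3.5}
$$
Work on a compact subinterval of $I$ containing $\operatorname{supp}\chi$. The $2D$ initial functions, the coefficients of $b$ and $v-v_*$, and the functions $1/v_{\pm D}$ all satisfy $|f^{(n)}|\le C_0^{n+1}(n!)^2$ for some $C_0$. Given an integer $J\ge1$, define for $n\le J$
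$$
|f|_n=\sum_{h=0}^n\frac{\sup|f^{(h)}|}{h!\,(2C_0J)^h}.
$$
These norms are submultiplicative, and $|\dot f|_{n-1}\le2C_0J^2|f|_n$. Since $h!\le J^h$, they are at most $2C_0$ on the functions just listed.

Let $X_l$ be the maximum of $|M_j^N|_{J-l}$ over $-D-l\le j<D+l$. For $l<J$, the equations (3.4) with $j=l$ and $j=-l-1$ give $X_{l+1}\le CJ^2X_l$, with $C$ independent of $J$ and $N$. Hence $\sup_t|M_j^N|\le(CJ^2)^{J+1}$ for $|j|\le J$. Taking $J=\max(|j|,1)$ proves (3.5).

*Step 3: the wave.* Put $L=N^2$, $M=P_LM^N$ and $G=K*M$. Let $\phi=N(y-\omega(t))$, where $\dot\omega=v_*$. Define
$$
g=\sqrt{2/N}\;e^{-\sigma N^2/2}\operatorname{Re}(Ge^{i\phi}),
\qquad\text{so that}\qquad
Ag=\sqrt{2/N}\;e^{\sigma N^2/2}\operatorname{Re}(Me^{i\phi}).
$$
We estimate the three terms of (3.1) that contain $g$. The two quadratic terms are
$$
g_yAg=\operatorname{Re}(iG\overline M)+\operatorname{Re}(iGMe^{2i\phi}),\qquad
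g_xAg=\frac1N\operatorname{Re}\big(G_x\overline M+G_xMe^{2i\phi}\big).
$$
By (3.5) and the inequality $|j\pm l|^{p'}\le2|j|^{p'}+2|l|^{p'}$, the $l$-th Fourier coefficients of $G\overline M$, $GM$, $G_x\overline M$ and $G_xM$ are dominated by
$$
C\sum_j(1+|j|)\,e^{-\sigma j^2+3|j|^{p'}}e^{2|l|^{p'}}\le C'e^{2|l|^{p'}} .
$$
This bound is square summable against $e^{-|l|^p}$. The terms containing $e^{2i\phi}$ have $y$-frequency $\pm2N$, so they tend to $0$ in $\|\cdot\|_{*,I}$ by dominated convergence. It follows that $g_xAg\to0$. By Step 1, dominated convergence and (3.2), we also have
$$
g_yAg\to\chi^2\gamma(\delta_{q_+}-\delta_{q_-}) .
$$

Finally, $F_3=\sqrt{2/N}\,e^{\sigma N^2/2}\operatorname{Re}(\mathcal Ee^{i\phi})$, where
$$
\mathcal E=\partial_tM+\partial_x(bM)+iN(v-v_*)M .
$$
By (3.3), $\mathcal E$ is the commutator of $\partial_x(b\,\cdot)+iN(v-v_*)$ with $P_L$, applied to $M^N$. Its frequencies therefore satisfy $L-D<|j|\le L+D$, and its coefficients are at most $CLe^{(L+D)^{p'}}$. Since $N^2=L$ and $p>p'>1$,
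$$
\|F_3\|_{*,I}\le CL\exp\Big(\tfrac\sigma2L+(L+D)^{p'}-\tfrac12(L-D)^p\Big)\longrightarrow0 .
$$
Any large enough $N$ gives the result. ∎

We now combine these exchanges to cancel the force that is needed to shift the phase of a shear.

**Lemma 6.** *Let $\beta,\nu,\theta$ be affine functions on $I=[t_0,t_1]$, with $\nu>0$. Set*
$$
\bar u=\big(\beta\sin2x,\ \nu\cos(x-\theta),\ 0\big),\qquad S=a_1\nu\dot\theta\sin(x-\theta).
$$
*For every $\varepsilon>0$ there is a trigonometric polynomial $u=(\beta\sin2x,\,v(t,x),\,g(t,x,y))$, with coefficients Lipschitz in $t$, such that $u=\bar u$ at $t_0$ and $t_1$ and*
$$
\|F(u)-F(\bar u)+Se_2\|_{*,I}<\varepsilon .
$$

*Proof.* Write $b=\beta\sin2x$ and $\bar v=\nu\cos(x-\theta)$. For $D\ge3$ and $1\le l\le D$, let
$$
q_l=\frac{\pi(l-\frac12)}D,\qquad\gamma_l=\tfrac12a_1\nu\dot\theta\sin q_l,\qquad
\Phi_l=\gamma_l\,(\delta_{\theta+q_l}-\delta_{\theta-q_l}).
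$$
Then $\Phi_l=4\gamma_l\sum_{j\ge1}\sin(jq_l)\sin j(x-\theta)$. The mean $\frac1D\sum_l\sin q_l\sin(jq_l)$ equals $\frac12$ for $j=1$ and $0$ for $1<j<D$. Therefore
$$
\frac1D\sum_{l=1}^DP_{D-1}\Phi_l=S. \tag{3.6}
$$
The functions $\gamma_l$ are bounded independently of $D$. We can thus fix $D$ so that $|I|^{1/2}\|(1-P_{D-1})\Phi_l(t)\|_*<\varepsilon/2$ for all $l$ and $t$.

Divide $I$ into $nD$ equal intervals, labelled cyclically by $l=1,\dots,D$. Let $\Phi^n=\Phi_l$ on the intervals labelled $l$. By (3.6), and because the $P_{D-1}\Phi_l$ are Lipschitz in $t$,
$$
r_n(t)=A^{-1}\int_{t_0}^t\big(P_{D-1}\Phi^n-S\big)\,dt'=O(1/n)
$$
in the space of trigonometric polynomials of degree less than $D$. Define
$$
v_n=\bar v+r_n(t)-\frac{t-t_0}{t_1-t_0}\,r_n(t_1)+\frac{(t-t_0)(t_1-t)}{n}\cos Dx .
$$
This function is Lipschitz in $t$, agrees with $\bar v$ at both ends of $I$, and converges uniformly to $\bar v$ in a fixed finite dimensional space. By (3.1), uniformly in $t$,
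$$
F(b,v_n,0)=F(\bar u)+(P_{D-1}\Phi^n-S)\,e_2+o(1). \tag{3.7}
$$

In the interior of each of the $nD$ intervals, $v_n$ is analytic in $t$ and its coefficient of degree $D$ does not vanish. On an interval labelled $l$, put $q_+=\theta+q_l$. We have
$$
\bar v(t,\theta-q_l)=\bar v(t,q_+),\qquad \bar v_x(t,\theta-q_l)=\nu\sin q_l>0 .
$$
For large $n$, the implicit function theorem provides an analytic function $q_-$ such that $v_n(t,q_-)=v_n(t,q_+)$. Moreover $q_--(\theta-q_l)\to0$ uniformly as $n\to\infty$.

Apply Lemma 5 on each interval, with $\gamma=-\gamma_l$ and tolerance $1/n$, and let $g$ be the sum of the resulting waves. They have disjoint supports in time, and they add $-\Phi^ne_2+o(1)$ to the force, in the norm $\|\cdot\|_{*,I}$. Together with (3.7), this gives
$$
F(b,v_n,g)-F(\bar u)+Se_2=-(1-P_{D-1})\Phi^n\,e_2+o(1),
$$
which has norm less than $\varepsilon$ for large $n$. ∎

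*Proof of Theorem 1.* **Existence.** Increase $n$ so that $Au_0\in H^{-n}$, and take a minimizing sequence with velocities $u_j$. The hypothesis on $w$ bounds $F(u_j)$ in $L^2H^{-n}$. By Lemma 3 and (2.4), $Au_j$ is bounded in $L^\infty H^{-n}$. By (2.2), $\partial_tAu_j$ is then bounded in $L^2H^{-n-1}$.

Along a subsequence, $Au_j\to Au$ in $C([0,1],H^{-n-1})$, and so $u_j\to u$ in $C([0,1],C^k)$ for every $k$. The flows, the boundary conditions and the term $\operatorname{ad}^*_{u_j}Au_j$ pass to the limit. The accelerations therefore converge weakly to the acceleration of $u$. By lower semicontinuity, the limit path is an admissible minimizer.

**The lower bound is strict.** If $w/a$ is strictly increasing, this is Lemma 4. Let $w=a$ and $\lambda\le1$, and suppose that $\mathcal J_w=\|c\|_w^2$. By Lemma 4, $\|u\|_a=O(\lambda)$, and $m=Au/(1+t)$ solves $\partial_tm+\operatorname{ad}_u^*m=0$. Estimate (2.4) gives $\|m\|_{H^1}=O(\lambda)$, and hence $\|m(t)-Ac\|_{L^2}=O(\lambda^2)$. Thus $u=(1+t)c+O(\lambda^2)$ uniformly, and $\varphi(1,0)=\frac32\lambda e_2+O(\lambda^2)$. For small $\lambda$, this contradicts $\varphi_1=\mathrm{Id}$.

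**The lower bound is the infimum.** In both cases of part 2, $w$ is radial and $\|f\|_{w/a^2}\le C\|f\|_*$ for some $p>1$. Let $h=1/n$ with $n\ge5$, and let $\tau\in\{0,h,\dots,1-h\}$. We will construct a path of duration $h$ such that:

- it starts and ends at $\mathrm{Id}$;
- its velocity goes from $(1+\tau)c$ to $(1+\tau+h)c$;
- its cost is at most $h(\|c\|_w^2+Ch)$, with $C$ independent of $h$ and $\tau$.

Concatenating these $n$ paths gives $\mathcal J_w\le\|c\|_w^2+Ch$, which will finish the proof.

*A half turn.* Define $\nu_0$, $\kappa$ and $T$ by
$$
\nu_0=\lambda(1+\tau),\qquad\kappa^4=\frac{1+\tau+h}{1+\tau},\qquad T(1+\kappa^{-1}+\kappa^{-2}+\kappa^{-3})=h .
$$
On $[0,T]$, let $\nu$ be affine from $\nu_0$ to $\kappa\nu_0$. Then $\dot\nu=\lambda\kappa^{-3}=\lambda+O(h)$. Let
$$
I_1=[\tfrac T4,\tfrac T4+hT],\qquad I_2=[\tfrac{3T}4,\tfrac{3T}4+hT].
$$
Let $\theta$ be continuous, affine on $I_1$ and $I_2$, and equal to $0$, $\pi/2$ and $\pi$ on the three remaining intervals, in this order.

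Let $\beta$ be continuous with $\beta(0)=0$. Take its slope to be $a_1\nu_0^2/(2a_2)$ on the first and last quarters of $[0,T]$, and the opposite on the middle half. Then
$$
\beta(T)=0,\qquad\int_0^T\beta\,dt=0,\qquad\beta=O(h).
$$

Define $\bar u$ and $S$ from these functions as in Lemma 6. By (3.1),
$$
\begin{aligned}
F_1(\bar u)&=a_2\dot\beta\sin2x-\tfrac12a_1\nu^2\sin2(x-\theta)+O(h^2),\\
F_2(\bar u)-S&=a_1\lambda\cos(x-\theta)+O(h),
\end{aligned}
$$
where all terms have degree at most $4$. By the choice of $\beta$, the first line is $O(h)$ outside $I_1\cup I_2$, and it is $O(1)$ on this set of measure $2hT$. Hence
$$
\int_0^T\|F(\bar u)-Se_2\|_{w/a^2}^2\,dt\le T(\|c\|_w^2+Ch).
$$

Outside $I_1\cup I_2$ we have $S=0$. On $I_1$ and $I_2$, we replace $\bar u$ by the fields given by Lemma 6, with a small enough tolerance. We obtain a velocity $u$ on $[0,T]$, of cost at most $T(\|c\|_w^2+Ch)$, such that
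$$
u(0)=(1+\tau)c,\qquad u(T)=-\kappa(1+\tau)c .
$$
Its first component is $\beta(t)\sin2x$, and $\int\beta=0$. Its flow at time $T$ therefore has the form
$$
\psi(x,y,z)=\big(x,\ y+Y(x),\ z+Z(x,y)\big).
$$

*Closing the loop.* Let $R_0=\mathrm{Id}$, let $R_1$ and $R_2$ be the reflections $y\mapsto-y$ and $z\mapsto-z$, and let $R_3=R_1R_2$. For $i=0,1,2,3$, set
$$
u^{(i)}(t,X)=\kappa^iR_i\,u(\kappa^it,R_iX),\qquad0\le t\le\kappa^{-i}T .
$$
The cost of $u^{(i)}$ is $\kappa^{3i}$ times the cost of $u$, and its final flow is $R_i\psi R_i$.

The reflection $R_1$ sends $c$ to $-c$, and $R_2$ preserves $c$. The four velocities therefore join continuously, and they lead from $(1+\tau)c$ to $\kappa^4(1+\tau)c=(1+\tau+h)c$. Their total duration is $h$. Since $\kappa=1+O(h)$, their total cost is at most $h(\|c\|_w^2+Ch)$.

The first two pieces produce the diffeomorphism $\Psi=R_1\psi R_1\psi$. The displacements in $y$ cancel, so $\Psi(x,y,z)=(x,y,z+\tilde Z(x,y))$ for some function $\tilde Z$. The last two pieces produce $R_2\Psi R_2$, which equals $\Psi^{-1}$. The path thus ends exactly at $\mathrm{Id}$. ∎

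**Remark 1.** The velocities of the minimizing sequence are trigonometric polynomials with Lipschitz coefficients. Lemma 4 uses only the conclusions of Lemma 3, together with formula (2.2) for velocities in $E$. When $w/a$ is strictly increasing, existence can therefore not be restored by extending the acceleration to a larger class of paths, as long as the two balance laws of Lemma 3 remain valid.

We turn to kernels of finite order. The existence statement rests on the following bound. Its proof uses the energy to control all frequencies up to a large cutoff.

**Lemma 7.** *In the setting of Theorem 2, let $r>1/2$. Along an admissible path, $\sup_t\|u\|_{H^{s+r}}$ is bounded in terms of upper bounds for $\|u_0\|_{H^{s+r}}$ and $\mathcal J_w$.*

*Proof.* Let $B$ be the bound for $\|u\|_{H^s}$ given by Lemma 3, and let $m=Au$. For $\Lambda\ge2$, put
$$
[k]=\Lambda+|k|,\qquad\mu(k)=[k]^{r-s},\qquad\zeta=\mu(D)m,\qquad U(k)=[k]^r\langle k\rangle^s|\hat u(k)| .
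$$
All implicit constants below are independent of $\Lambda$. We have $|\hat\zeta|\lesssim U$. Treating $|k|\le\Lambda$ and $|k|>\Lambda$ separately gives
$$
\|U\|_{\ell^2}\lesssim\|\zeta\|_{L^2}+\Lambda^rB .
$$
Since $[k]\le2\Lambda\langle k\rangle$, we also have
$$
\|\zeta(0)\|_{L^2}\lesssim\Lambda^r\|u_0\|_{H^{s+r}},\qquad\|\mu(D)F\|_{L^2}\lesssim\Lambda^r\|\alpha\|_{H^{s+r}} .
$$

The function $\zeta\in L^\infty L^2$ solves $\partial_t\zeta+u\cdot\nabla\zeta=\mu(D)F-R$, where $R=\mu(D)\operatorname{ad}_u^*m-u\cdot\nabla\zeta$. By (2.1),
$$
|\hat R(k)|\le\sum_{l+j=k}\big(|\mu(k)k-\mu(j)j|+\mu(k)|l|\big)\,|\hat u(l)|\,|\hat m(j)| .
$$

If $|l|\le[j]/2$, the bracket is $\lesssim|l|\mu(j)$. Since $s>d/2+1$, these terms contribute $\lesssim B\|\zeta\|_{L^2}$ to $\|R\|_{L^2}$.

If $|l|>[j]/2$, then $[k]\le3|l|$ and the bracket is $\lesssim|l|(\mu(k)+\mu(j))$. Each such term is therefore
$$
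\lesssim|l|^{1-r-s}\Big(1+\frac{\mu(k)}{\mu(j)}\Big)U(l)U(j).
$$
For $r\le s$, the factor in front of $U(l)U(j)$ is $\lesssim|l|^{1-2r}[k]^{r-s}\lesssim[k]^{1-r-s}$, where we used $r\ge1/2$. For $r>s$, it is $\lesssim|l|^{1-2s}[j]^{s-r}\lesssim[j]^{1-r-s}$. With $\epsilon=s-1-d/2>0$, the sequence $[k]^{1-r-s}$ has $\ell^2$ norm $\lesssim\Lambda^{-r-\epsilon}$. By the Cauchy–Schwarz and Young inequalities, these terms contribute $\lesssim\Lambda^{-r-\epsilon}\|U\|_{\ell^2}^2$.

The field $u$ is Lipschitz, so the standard $L^2$ estimate for the transport equation applies to $\zeta$. For $Q=\Lambda^{-r}\|\zeta\|_{L^2}+B$, it gives
$$
Q(t)\le C_0+C\int_0^t\big(BQ+\Lambda^{-\epsilon}Q^2\big)\,dt',
$$
where $C_0$ depends only on the given bounds. Choose $\Lambda$ so that $\Lambda^{-\epsilon}C_0e^{C(B+1)}<1$. Gronwall's lemma and a continuity argument yield $Q\le C_0e^{C(B+1)}$ on $[0,1]$. The result follows from $\|u\|_{H^{s+r}}\lesssim\Lambda^rQ$. ∎

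*Proof of Theorem 2.* Let $r>1/2$. By Lemma 7, a minimizing sequence of velocities is bounded in $L^\infty H^{s+r}$. By (2.3), its time derivatives are bounded in $L^2H^{s-1/2}$. A subsequence thus converges in $C([0,1],H^{s+1/2})$. Using (2.3) again, we pass to the limit as in the proof of Theorem 1.

Now let $0<r<1/2$. By Lemma 4, it suffices to approach the value $\|c\|_w^2$. Set
$$
\Delta_N=Na_{N+2}-(N+2)a_N .
$$
By hypothesis, $|\Delta_N|\gtrsim N^{2s+1}$ along a subsequence, to which we restrict. Take $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$, and let $u=v(t,x)e_2$ with
$$
v=(1+t)\lambda\cos x+\chi(t)\,g_N,\qquad
g_N=\lambda\sqrt{\frac{a_1}{|\Delta_N|}}\,\big(\cos Nx+\operatorname{sgn}(\Delta_N)\cos(N+2)x\big).
$$
This path satisfies the boundary conditions, and $F(u)=v_x\,Av\,e_1+A\dot v\,e_2$. The amplitude of $g_N$ is $O(N^{-s-1/2})$.

The product $\partial_xg_N\,Ag_N$ equals $\frac12\lambda^2a_1\sin2x$ plus terms of amplitude $O(1)$ at frequencies $2N+O(1)$. These extra terms contribute $O(N^{r-s})$ to $\|\alpha\|_w$. The terms of $F(u)$ that are linear in $g_N$ have frequencies $N+O(1)$ and amplitude $O(N^{s-1/2})$, so they contribute $O(N^{r-1/2})$. Hence, uniformly in $t$ and for the norm $\|\cdot\|_w$,
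$$
\alpha\longrightarrow c+\frac{\lambda^2a_1}{2a_2}\big(\chi^2-(1+t)^2\big)\sin(2x)\,e_1 .
$$
Finally, $\chi$ can be chosen with zero mean and with $\chi^2$ arbitrarily close to $(1+t)^2$ in $L^2(0,1)$, by letting it change sign once. ∎

**Remark 2.** On $\mathbb T^3$, consider the Wendland kernel $(1-|x|/\ell)_+^4(1+4|x|/\ell)$ with $0<\ell<\pi$. Its Fourier transform is positive and comparable to $\langle\xi\rangle^{-6}$ [W], so that $s=3$. The function $f(\rho)=\rho(1-\rho)^4(1+4\rho)$ satisfies $f(0)=f''(0)=0$ and $f^{(4)}(0)=480$. It vanishes to fourth order at $1$, with $f^{(4)}(1)=120$. Integrating $\int_0^1f(\rho)\sin(\ell|k|\rho)\,d\rho$ by parts gives
$$
\frac1{a(k)}=\frac{C_\ell}{|k|^6}\Big(4-\cos(\ell|k|)+O(|k|^{-1})\Big).
$$
The difference $\cos\ell N-\cos\ell(N+2)=2\sin\ell\,\sin\ell(N+1)$ does not tend to $0$. Both parts of Theorem 2 therefore apply to this kernel.

## 4. Conclusion

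Whether a stronger norm on the acceleration gives existence of minimizers depends on the kernel. For scalar translation-invariant $H^s$ metrics with $s>d/2+1$, any gain above half a derivative suffices, and this exponent is optimal over the class when $d\ge2$. For the Gaussian kernel and $d\ge3$, the threshold within the Gaussian scale is the doubling of the variance, which amounts to measuring the force in $L^2$.

Some cases are not settled here. Our Gaussian construction uses a third direction to close the loop exactly, so it does not cover $d=1$ or $d=2$. Theorem 2 leaves aside the endpoint $r=1/2$, and its counterexample needs $d\ge2$ and an oscillating symbol. We have also not considered inexact matching terms such as those of [SVN].
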